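\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Adv}{\mathsf{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Amplitude maximization after a long initial window, and lattice packings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
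For integers $N\ge n\ge2$, we maximize $|x_N|$ over the complex solutions of all homogeneous linear difference equations of order $n$ with characteristic roots in the closed unit disc, given that $|x_0|,\dots,|x_{N-1}|\le1$. When $N=n$, coinciding roots are known to be optimal. We prove that for fixed $n$ and $N\to\infty$ the maximum is $1+(\kappa_n+o(1))N^{-2/n}$, whereas coinciding roots give only $1+O(1/N)$. The constant $\kappa_n$ is an explicit function of the density of the best lattice packing of the convex body $v_1^2+\dots+v_{n-2}^2+|\tau|\le1$. In particular, $\kappa_3=3(\pi/4)^{2/3}$, and $\kappa_n\sim2\pi^2\gamma_{n-1}/n$ as $n\to\infty$, where $\gamma_m$ is the Hermite constant. Up to factors depending on $n$, we also find the overshoot $h\le N/n$ steps after the window, for both complex and real equations, and its analogue for exponential sums.
\end{abstract}

\maketitle

\section{Introduction}

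Let $\Adv$ be the shift $(\Adv x)_t=x_{t+1}$ on complex sequences $x=(x_0,x_1,\dots)$. For a monic polynomial $f$ of degree $n$, let $X(f)$ be the solution space of the difference equation $f(\Adv)x=0$. We write $\cS_n$ for the set of such $f$ with all roots in the closed unit disc. Solutions of these equations can greatly exceed their initial values, which is known as the peak effect~\cite{PSS}. Ostrovskii and Shcherbakov~\cite{OS} identified the worst case when the roots and the initial values range over polydiscs. In particular, if $f\in\cS_n$ and $|x_0|,\dots,|x_{n-1}|\le1$, then every later amplitude $|x_t|$ is maximized by $f=(z-1)^n$. Already $|x_n|$ can be as large as $2^n-1$.

The first $n$ values are the fewest that determine a trajectory. One may know much more, namely that it has stayed bounded for a long time. This suggests the following question.
\begin{quote}
\emph{Suppose that $f\in\cS_n$, and that $x\in X(f)$ satisfies $|x_s|\le1$ for $0\le s<N$, where $N$ is much larger than $n$. By how much can the next values exceed $1$, and are coinciding roots still the worst case?}
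\end{quote}
For $t\ge N\ge n$ and $h\ge1$, define the maximum amplitude and the worst-case \emph{overshoot} by
\begin{align*}
M_{N,t}(f)&:=\max\{|x_t|:\ x\in X(f),\ |x_s|\le1\text{ for }0\le s<N\},\\
\veps_n(N,h)&:=\sup_{f\in\cS_n}M_{N,N-1+h}(f)-1,\qquad \veps_n(N):=\veps_n(N,1).
\end{align*}
Thus $\veps_n(n)=2^n-2$, and $\veps_n(N)$ is nonincreasing in $N$. The answer involves the \emph{lens}
\[
K_m:=\{(v,\tau)\in\R^{m-1}\times\R:\ |v|^2+|\tau|\le1\}
\]
and its critical determinant $\Delta_m$. This is the infimum of the determinants of lattices with no nonzero point in the interior of $K_m$. Equivalently, the best lattice packing of $K_m$ has density $2^{-m}\vol(K_m)/\Delta_m$.

\begin{theorem}\label{th:main}
For every fixed $n\ge2$,
\[
\lim_{N\to\infty}N^{2/n}\veps_n(N)=\kappa_n:=
\left(\frac{6\sqrt3\,(\pi\sqrt2)^{n-2}}{(n+1)^{(n+1)/2}\,\Delta_{n-1}}\right)^{2/n}.
\]
One has $\kappa_2=2$ and $\kappa_3=3(\pi/4)^{2/3}$. As $n\to\infty$, one has $\kappa_n\sim2\pi^2\gamma_{n-1}/n$, where $\gamma_m$ is the Hermite constant of dimension $m$.
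\end{theorem}

Let us comment on this result. First, coinciding roots give an overshoot of only $O(1/N)$, see Proposition~\ref{prop:identical}. So for every $n\ge3$ they cease to be optimal once the window is long enough. To keep the overshoot below a small $\veps$ for the whole class $\cS_n$, one needs a window of length about $(\kappa_n/\veps)^{n/2}$, rather than $O(1/\veps)$.

Second, the proof exhibits the configuration that replaces them. After normalization, the sequences
\begin{equation}\label{eq:extremal}
x_{N-k}=\frac1{n+1}\bigg(3\Big(1-2(1-\eta)\frac kN\Big)+\sum_{j=1}^{n-2}e^{ik\theta_j}\bigg)
\end{equation}
with small $\eta>0$ come arbitrarily close to the constant $\kappa_n$. They have one double root and $n-2$ further roots on the unit circle, whose arguments encode an almost optimal lattice packing of $K_{n-1}$.

Finally, $\gamma_m/m$ is bounded away from $0$ and $\infty$~\cite[Chap.~1]{CS}, and hence so is $\kappa_n$. Finding the asymptotics of $\kappa_n$ is equivalent to finding the exponential rate of the density of the best lattice sphere packings.

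Our second result gives the order of the overshoot at later times. It also covers real equations, for which the exponent is different. Define $\veps_n^{\R}(N,h)$ in the same way as $\veps_n(N,h)$, with real $f$ and $x$.

\begin{theorem}\label{th:order}
Let $n\ge2$ and $1\le h\le N/n$. With implied constants depending only on $n$,
\[
\veps_n(N,h)\asymp(h/N)^{2/n},\qquad
\veps_n^{\R}(N,h)\asymp(h/N)^{2/(\lfloor n/2\rfloor+1)}.
\]
\end{theorem}

After time reversal, the case $N=n$ of our question is Tur\'an's first main theorem on power sums~\cite{Turan}, whose sharp constant is due to Makai~\cite{Makai} and de Bruijn~\cite{dB}. Longer observation ranges have been studied for exponential sums. Inequalities of Hal\'asz, K\'os, Denisov and Erd\'elyi bound the value at an endpoint of an interval by a norm on that interval; see~\cite{Erdelyi}. Zhang~\cite{Zhang} recently found the optimal order of the growth exponent outside the interval, for real frequencies and bounded $L^2$ norm. Polynomials, that is, coinciding roots, supply the matching examples in these works. Their bounds contain factors that do not tend to $1$ near the interval, so they do not detect the overshoot. We know of no earlier determination of its order for $n\ge3$.

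\subsection*{Contributions and outline of the paper}
Section~\ref{sec:prelim} restates the problem, treats identical roots, and gives an elementary lower bound with the correct exponent. Section~\ref{sec:lattices} collects facts from the geometry of numbers and evaluates $\kappa_n$. The limit in Theorem~\ref{th:main} is established in Section~\ref{sec:proof}. There, the passage between simultaneous approximation and critical determinants follows an idea of Davenport~\cite{Davenport}. The main work is to control all possible near-resonances among the roots, and to show that a double root is the best of them. Theorem~\ref{th:order} is proved in Section~\ref{sec:real} and applied to exponential sums in Section~\ref{sec:sums}.

\subsection*{Notation}
We let $[n]=\{1,\dots,n\}$ and $\cT^n=(\R/2\pi\Z)^n$. The standard basis vectors are $\be_j$, and $|\cdot|$ is the Euclidean norm. The $\ell^1$ norm of a vector, or of the coefficients of a polynomial, is $\|\cdot\|_1$. For $\lambda\in\C$, we let $\langle\lambda\rangle$ be its distance to $2\pi i\Z$. Determinants of quadratic forms are taken in orthonormal bases. An \emph{exponential polynomial of order $m$ with exponents $\nu_1,\dots,\nu_m$} is any solution of $\prod_j(d/d\tau-\nu_j)g=0$.

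\section{Preliminary results}\label{sec:prelim}

\subsection{Two reformulations}
The reduction to interpolation of monomials in~\cite{OS} extends to long windows, except that the interpolant is no longer unique.

\begin{fact}
$M_{N,t}(f)$ is the least value of $\|\psi\|_1$ over the polynomials $\psi$ of degree less than $N$ such that $f$ divides $z^t-\psi(z)$.
\end{fact}

Indeed, the divisibility says that $x_t=\sum_{s<N}\psi_sx_s$ on $X(f)$, so this is the Hahn--Banach theorem. Theorem~\ref{th:main} therefore states that every $f\in\cS_n$ has a monic multiple of degree $N$ with $\ell^1$ norm at most $2+(\kappa_n+o(1))N^{-2/n}$, and that $\kappa_n$ cannot be lowered.

In the proofs we reverse time. For $\delta>0$, an \emph{$(N,\delta)$-peak} is a sequence
\begin{equation}\label{eq:peak}
y_k=\sum_{j\in[n]}c_je^{\lambda_jk},\qquad \Re\lambda_j\ge0,\qquad y_0=1,\qquad |y_k|\le1-\delta\ \text{ for }k\in[N].
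\end{equation}
For fixed initial values, $x_0,\dots,x_N$ depend continuously on the roots. We may thus restrict the supremum defining $\veps_n(N)$ to distinct nonzero roots and put $y_k=x_{N-k}/x_N$. Consequently, the supremum of $\delta$ over all $(N,\delta)$-peaks is $\veps_n(N)/(1+\veps_n(N))$. The same reduction applies to real equations, and then the terms in~\eqref{eq:peak} are real or come in conjugate pairs.

\subsection{Identical roots}

\begin{proposition}\label{prop:identical}
If $f=(z-\zeta)^n$ with $|\zeta|\le1$, then $M_{N,N}(f)\le1+C_n/N$, where $C_n$ depends only on $n$.
\end{proposition}

\begin{proof}
We may assume $\zeta\ne0$. Then $x_s=\zeta^{s-N}P(s/N)$ with $\deg P<n$, and $|P(s/N)|\le|x_s|\le1$ for $s<N$. Among these points $s/N$ there are $n$ with mutual distances at least $1/(2n)$. By Lagrange's formula, $|P'|\le C_n$ on $[0,1]$. Hence $|x_N|=|P(1)|\le1+C_n/N$.
\end{proof}

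\subsection{Crude lower bound}

\begin{proposition}\label{prop:crude}
Let $n\ge2$, let $0<h\le N$ be real numbers, and put $Q=(N/h)^{1/n}$. The function
\[
y(u)=\frac1{n-1}\bigg(1-\frac u{4N}+\sum_{j=1}^{n-2}\exp\frac{iu}{hQ^j}\bigg)
\]
satisfies $y(0)=1$ and $|y(u)|\le1-\frac1{7n}(h/N)^{2/n}$ for $h\le u\le2N$.
\end{proposition}

\begin{proof}
Put $A=1-u/(4N)\in[\frac12,1]$. If $u\ge hQ^{n-2}$, then $A\le1-\frac14Q^{-2}$, which suffices. Otherwise $hQ^{j-1}\le u<hQ^j$ for some $j\in[n-2]$, so the $j$th exponential has a phase $\phi\in[1/Q,1)$. From $|A+e^{i\phi}|^2=(A+1)^2-2A(1-\cos\phi)$ we get
\[
|A+e^{i\phi}|\le2-\tfrac13(1-\cos\phi)\le2-\tfrac17Q^{-2}.\qedhere
\]
\end{proof}

\subsection{Discussion}
In this example the double root creates a drift. Going $k$ steps back in time lowers the amplitude by about $k/N$, which handles $k\gtrsim\delta N$. For smaller $k$, the other $n-2$ phases must not all return within $\sqrt\delta$ of zero. They can avoid doing so for about $\delta^{-(n-2)/2}$ steps, and equating the two times gives $\delta\approx N^{-2/n}$. The set to be avoided is quadratic in the phases and linear in time, which explains the lens.

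A matching upper bound must exclude two alternatives. An equation could use all $n-1$ relative phases to delay the return. It could also obtain its drift from another integer relation among the frequencies, or from damping. These are handled in Lemma~\ref{lem:aligned} and Proposition~\ref{prop:resonance}, respectively.

\section{Background on the geometry of numbers}\label{sec:lattices}

\subsubsection*{Critical determinants}
Let $B\subset\R^m$ be an origin-symmetric convex body. Its critical determinant $\Delta(B)$ is defined as for the lens. It is monotone in $B$, and $\Delta(UB)=|\det U|\,\Delta(B)$ for invertible linear $U$. The unit ball has critical determinant $\gamma_m^{-m/2}$, and $1\le\gamma_m\le m$. We use two classical results; see~\cite[Chaps.~III and~V]{Cassels}.

\begin{fact}[Minkowski, van der Corput]\label{fact:count}
The body $B$ contains at least $2^{-m}\vol(B)/\det\Lambda$ points of any lattice $\Lambda$, counting the origin.
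\end{fact}

\begin{fact}[Minkowski]\label{fact:hexagon}
For $m=2$, $\Delta(B)$ is the least value of $|\det(P,P')|$ such that $P$, $P'$ and $P+P'$ lie on the boundary of $B$.
\end{fact}

\subsubsection*{Evaluation of $\kappa_n$}
Since $\Delta_1=1$, we have $\kappa_2=2$. For $K_2$, three consecutive vertices of the hexagon $\pm P,\pm P',\pm(P+P')$ lie on the arc $\tau=1-v^2$, and the middle one is the sum of the other two. The sum of $(-a,1-a^2)$ and $(b,1-b^2)$ lies on this parabola exactly when $2ab=1$. Their determinant then has modulus $|a+b|/2\ge1/\sqrt2$, with equality at $a=b$. By Fact~\ref{fact:hexagon}, $\Delta_2=1/\sqrt2$, which gives $\kappa_3=3(\pi/4)^{2/3}$.

For general $n$, the lens $K_{n-1}$ lies in the unit ball. As $|\tau|\le1/n+n\tau^2/4$, it contains the ellipsoid $|v|^2+n\tau^2/4\le1-1/n$. Therefore
\[
n^{-1/2}\,\gamma_{n-1}^{-(n-1)/2}\le\Delta_{n-1}\le\gamma_{n-1}^{-(n-1)/2},
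\]
and $\kappa_n\sim2\pi^2\gamma_{n-1}/n$ follows.

\subsubsection*{Approximation of lattices}
The next lemma is essentially Davenport's~\cite{Davenport}. We include a proof.

\begin{lemma}\label{lem:davenport}
Let $\Gamma\subset\R^{d+1}$ be a lattice, $d\ge1$. For large real $Q$ there are a linear map $U_Q$ and a vector $\alpha\in\R^d$ such that $U_Q\to I$ as $Q\to\infty$ and
\[
U_Q\Gamma=\big\{\big(Q(k\alpha+l),\ kQ^{-d}\det\Gamma\big):\ k\in\Z,\ l\in\Z^d\big\}.
\]
\end{lemma}

\begin{proof}
We claim that for any real $(d+1)\times d$ matrix $A$ there are integer matrices $QA+o(Q)$ whose columns extend to a basis of $\Z^{d+1}$. By rational approximation and rescaling, it suffices to treat integer $A$ and $Q$. Write $A=U\binom{D}{0}U'$ with $U,U'$ unimodular and $D$ diagonal, and take $U\big[\binom{QD}{0}+\binom0{I_d}\big]U'=QA+O(1)$. The last $d$ rows of the bracket form a unitriangular matrix, which proves the claim.

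Thus $\Gamma$ has a basis $w_1,\dots,w_{d+1}$ with $w_j=Q\be_j+o(Q)$ for $j\le d$. Let $U_Q$ send $w_j$ to $Q\be_j$ for $j\le d$, and send $\be_{d+1}$ to the multiple of itself that makes $\det U_Q=1$. Then $U_Q\to I$, and the last coordinate of $U_Qw_{d+1}$ is $\pm Q^{-d}\det\Gamma$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\subsection{The lower bound}
For $n=2$, a linear sequence gives $\veps_2(N)\ge2/(N-1)$. Let $d=n-2\ge1$ and fix $\eta\in(0,1)$. The sequence~\eqref{eq:extremal} equals $Y(k\theta,k/N)$, where
\[
Y(\phi,\tau)=\frac1{n+1}\bigg(3\big(1-2(1-\eta)\tau\big)+\sum_{j\in[d]}e^{i\phi_j}\bigg),\qquad(\phi,\tau)\in\cT^d\times[0,1].
\]
We have $Y(0,0)=1$ and $|Y|<1$ elsewhere. Near the origin, $1-|Y(v,\tau)|\sim q(v)+\beta\tau$, with
\[
\beta=\frac{6(1-\eta)}{n+1},\qquad 2q(v)=\frac{\sum_jv_j^2}{n+1}-\Big(\frac{\sum_jv_j}{n+1}\Big)^2,\qquad \det q=\frac{3\cdot2^{-d}}{(n+1)^{n-1}}.
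\]
Let $B_\delta=\{q(v)+\beta|\tau|\le\delta\}$. For small $\delta$, we have $|Y|\le1-(1-\eta)\delta$ outside the image of $B_\delta$ modulo $2\pi\Z^d$.

Choose a lattice $\Gamma$ with no nonzero point in the closed body $B_1$, and with
\[
\det\Gamma\le(1+\eta)\Delta(B_1)=\frac{(1+\eta)\Delta_{n-1}}{\beta\sqrt{\det q}}.
\]
Define $\delta$ by $N\delta^{n/2}\det\Gamma=(2\pi)^d$, and apply Lemma~\ref{lem:davenport} with $Q=2\pi/\sqrt\delta$. For large $N$, the lattice $U_Q\Gamma$ also has no nonzero point in $B_1$. The map $(v,\tau)\mapsto(\sqrt\delta v,\delta\tau)$ takes $B_1$ to $B_\delta$. It takes $U_Q\Gamma$ to $\{(k\theta+2\pi l,k/N)\}$, where $\theta=2\pi\alpha$. Hence $|Y(k\theta,k/N)|\le1-(1-\eta)\delta$ for all $k\in[N]$, and so $\veps_n(N)\ge(1-\eta)\delta$. Since
\[
N\delta^{n/2}\ge\frac{(2\pi)^d\beta\sqrt{\det q}}{(1+\eta)\Delta_{n-1}}=\frac{1-\eta}{1+\eta}\,\kappa_n^{n/2},
\]
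letting $\eta\to0$ gives $\liminf N^{2/n}\veps_n(N)\ge\kappa_n$.

\subsection{The limit profile}\label{sec:profile}
For the upper bound, take any sequence of $(N,\delta)$-peaks with $N\to\infty$. Here $\delta,c_j,\lambda_j$ depend on $N$. It suffices to prove $\limsup N\delta^{n/2}\le\kappa_n^{n/2}$ along some subsequence, so we pass to subsequences freely. Implied constants may depend on the sequence, but not on $N$.

Let $\theta=(\Im\lambda_j)_j\in\cT^n$. By a diagonal argument, we may assume that for each $a\in\Z^n$ the quantity $N\langle i\,a\cdot\theta\rangle$ is either bounded or tends to infinity. The vectors of the first kind, called \emph{resonances}, form a group $R$. Put
\[
H=\{\phi\in\cT^n:\ a\cdot\phi=0\text{ for all }a\in R\},\qquad d=\dim H.
\]
By duality, the characters of $\cT^n$ that are trivial on $H$ are exactly those in $R$. Solving the linear system given by a basis of $R$, we find $\xi\in\R^n$ with $\xi=O(1/N)$ and $\vartheta:=\theta-\xi\in H$. If $\theta\in H$, we take $\xi=0$. With $\nu_j=N(\Re\lambda_j+i\xi_j)$, we have
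\[
y_k=Y_N(k\vartheta,k/N),\qquad Y_N(\phi,\tau):=\sum_{j\in[n]}c_je^{i\phi_j+\nu_j\tau},\quad\phi\in H.
\]
For $a\notin R$, the average of $e^{ik\,a\cdot\vartheta}$ over the $k$ with $k/N$ in a fixed interval tends to zero. By Weyl's criterion,
\begin{equation}\label{eq:dense}
\text{each nonempty open subset of $H\times\R$ contains a point $(k\vartheta,k/N)$ for all large $N$.}
\end{equation}
Split $[n]$ into \emph{classes}, putting $j$ and $l$ together if $\be_j-\be_l\in R$. On $H$, the coordinates in a class $J$ have a common value $\phi_J$. The coefficients $c_j$ may be unbounded, but the functions $Y_N$ are well behaved.

\begin{lemma}\label{lem:profile}
Along a subsequence, $Y_N$ converges with all derivatives, uniformly on $H\times[0,b]$ for each $b<1$, to a function
\begin{equation}\label{eq:profile}
Y(\phi,\tau)=\sum_Je^{i\phi_J}g_J(\tau).
\end{equation}
Here $g_J$ is an exponential polynomial of order $|J|$ whose exponents have nonnegative real parts. Moreover, $Y(0,0)=1$, $|Y|\le1$ on $H\times[0,1]$, and $\delta\to0$.
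\end{lemma}

\begin{proof}
We may assume that each of the quantities $N\langle\lambda_j-\lambda_l\rangle$ and $\Re\nu_l$ is bounded or tends to infinity. Boundedness of the former defines a partition into \emph{clusters}, which refines the partition into classes. Fix a cluster $C$ and $l\in C$. The contribution of $C$ to $y_k$ is $e^{\lambda_lk}G(k/N)$, where
\[
G(\tau)=\sum_{j\in C}c_je^{(\nu_j-\nu_l)\tau}.
\]
This is an exponential polynomial of order $|C|$ with bounded exponents. For such functions, put $\|G\|=\max_{r<|C|}|G^{(r)}(0)|$. Each derivative of $G$ is $O(\|G\|)$ on bounded sets. Conversely, $\|G\|=O(\max_{k/N\in I}|G(k/N)|)$ for any fixed interval $I$ of positive length. Otherwise, normalized functions would converge to a nonzero exponential polynomial vanishing on $I$.

We now filter out the other clusters. For $j\notin C$, choose $\zeta_j\equiv\lambda_j-\lambda_l\pmod{2\pi i}$ with $|\Im\zeta_j|\le\pi$, and put $m_j=\lceil1/|\zeta_j|\rceil=o(N)$. Then $|m_j\zeta_j|\ge1$ and $|\Im m_j\zeta_j|\le\pi$, so $|e^{m_j\zeta_j}-1|$ is bounded below by a positive absolute constant. The operator
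\[
T_j=\frac{e^{m_j\zeta_j}-e^{-m_j\lambda_l}\Adv^{m_j}}{e^{m_j\zeta_j}-1}
\]
has bounded coefficients and annihilates $e^{\lambda_jk}$. In the contribution of $C$, it replaces $G(\tau)$ by
\[
G(\tau)+\frac{G(\tau)-G(\tau+m_j/N)}{e^{m_j\zeta_j}-1}.
\]
Applying all $T_j$, $j\notin C$, to $y$, we obtain $e^{\lambda_lk}\widetilde G(k/N)=O(1)$ for $0\le k\le N-o(N)$. Here $\widetilde G$ has the same exponents as $G$, and $\|\widetilde G-G\|=o(\|G\|)$. Taking $I=[b',b'']$ with $b<b'<b''<1$ gives
\[
\|G\|=O(e^{-b'\Re\nu_l}).
\]

The contribution of $C$ to $Y_N$ is $e^{i\phi_l+\nu_l\tau}G(\tau)$, and $\Im\nu_l$ is bounded. If $\Re\nu_l\to\infty$, this contribution tends to zero with all derivatives on $H\times[0,b]$. Otherwise the $\nu_j$, $j\in C$, and the initial data of $G$ converge along a subsequence. This proves~\eqref{eq:profile}. The bound $|Y|\le1$ follows from~\eqref{eq:dense}. So does $\delta\to0$, since there are points $(k\vartheta,k/N)$ with $k\ge1$ tending to the origin.
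\end{proof}

\subsection{Returns to the origin}\label{sec:returns}
Let $V\subset\R^n$ be the tangent space of $H$, and regard $Y_N$ and $Y$ also as functions on $V\times\R$. Consider the lattice
\[
\Lambda_N=\{(v,k/N)\in V\times\R:\ k\in\Z,\ v\equiv k\vartheta\!\!\pmod{2\pi\Z^n}\}.
\]
Its section by $V$ has determinant $\vol(H^0)$, where $H^0$ is the identity component of $H$. The admissible $k$ are the multiples of the order of $\vartheta$ in $H/H^0$. Hence
\begin{equation}\label{eq:det}
\det\Lambda_N\le\vol(H)/N,
\end{equation}
where volume means cardinality if $d=0$. A nonzero point $w=(v,\tau)\in\Lambda_N$ with $|v|<2\pi$ has $\tau\ne0$. If also $|\tau|\le1$, then after replacing $w$ by $-w$ if necessary,
\begin{equation}\label{eq:exclude}
\tau>0\quad\text{and}\quad|Y_N(w)|\le1-\delta.
\end{equation}
Let $-\ell_N$ be the differential of $\Re Y_N$ at the origin; it is also the differential of $|Y_N|$ there. Since $|Y|\le1=Y(0,0)$, the forms $\ell_N$ converge to $(v,\tau)\mapsto\beta\tau$, where $\beta=-\partial_\tau\Re Y(0,0)\ge0$. For the same reason, $|Y(v,0)|=1-q(v)+O(|v|^3)$ with a quadratic form $q\ge0$ on $V$.

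\begin{lemma}\label{lem:returns}
One has $\limsup N\delta^{1+d/2}\le\beta\vol(H)\sqrt{\det q}\,/\Delta_{d+1}$.
\end{lemma}

\begin{proof}
Suppose first that $\beta=0$. On $V\times[0,\frac12]$ we have $\Re Y_N(w)\ge1-|\ell_N(w)|-O(|w|^2)$. By~\eqref{eq:exclude}, for a small constant $c>0$ the body $\{|w|\le c\sqrt\delta,\ |\ell_N(w)|\le\delta/2\}$ contains no nonzero point of $\Lambda_N$. Its volume is at least a constant times $\delta^{1+d/2}/(\sqrt\delta+|\ell_N|)$. Fact~\ref{fact:count} and~\eqref{eq:det} give $N\delta^{1+d/2}=O(\sqrt\delta+|\ell_N|)\to0$.

Now let $\beta>0$. Fix $\eta\in(0,1)$, put $q_\eta(v)=q(v)+\eta|v|^2$, and consider
\[
B=\{w=(v,\tau):\ q_\eta(v)+|\ell_N(w)|\le(1-\eta)\delta\}.
\]
On $B$ we have $v=O(\sqrt\delta)$, and then $\tau=o(\sqrt\delta)$ by the convergence of $\ell_N$. For $w\in B$ with $\tau\ge0$ and large $N$, Taylor's formula gives
\[
|Y_N(w)|=1-\ell_N(w)-q(v)+o(\delta)>1-\delta.
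\]
By~\eqref{eq:exclude}, $B$ contains no nonzero lattice point. Since $B$ is a linear image of $K_{d+1}$,
\[
\frac{\vol(H)}N\ge\Delta(B)=\frac{((1-\eta)\delta)^{1+d/2}\,\Delta_{d+1}}{(\beta+o(1))\sqrt{\det q_\eta}}.
\]
Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

When all terms can be brought into phase, we gain a factor $\sqrt\delta$.

\begin{lemma}\label{lem:aligned}
Suppose that $H$ is connected and $d\ge1$. Suppose also that for each $N$ we have $\theta\in H$, and there is $\phi^*\in H$ such that the nonzero numbers $c_je^{i\phi_j^*}$ have a common argument. Then $N\delta^{(d+1)/2}\to0$.
\end{lemma}

\begin{proof}
Here the $\nu_j$ are real and nonnegative. Let $B(\mu)=\{|v|\le\mu,\ |\tau|\le\frac1{4(d+1)}\}$, and let $\mu=\mu_N>0$ be the least number for which $\Lambda_N\cap B(\mu)$ spans $V\times\R$. By~\eqref{eq:dense}, $\mu\to0$.

Rounding coordinates in a basis chosen from $\Lambda_N\cap B(\mu)$ shows that every translate of $\frac{d+1}2B(\mu)$ meets $\Lambda_N$. So there is $k$ with $\frac14\le k/N\le\frac12$ and $k\vartheta=\phi^*+O(\mu)$. For this $k$,
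\[
1-\delta\ge|y_k|\ge(1-O(\mu^2))\sum_j|c_j|e^{\nu_j/4}.
\]
Since $\sum_j\Re c_j=1$, we deduce
\[
\delta+\sum_j(|c_j|-\Re c_j)+\sum_j|c_j|(e^{\nu_j/4}-1)=O(\mu^2).
\]
All terms are nonnegative, so $\delta=O(\mu^2)$, $c_j=O(1)$ and $\Im c_j=O(\mu)$. Also, $(\nu+\nu^2)e^{\nu/8}=O(e^{\nu/4}-1)$ for $\nu\ge0$. Hence the first and second derivatives of $Y_N$ that involve $\tau$ are $O(\mu^2)$ on $V\times[0,\frac18]$. In the coordinates $u=(v,\mu\tau)$, therefore, $\ell_N$ has norm $O(\mu)$, and
\begin{equation}\label{eq:rescaled}
\Re Y_N\ge1-|\ell_N|-O(|u|^2)\qquad\text{pointwise on }V\times[0,\tfrac18].
\end{equation}

By Fact~\ref{fact:count}, the number of lattice points in $B(\mu/2)$ is at least a constant times $N\mu^d$. By the minimality of $\mu$, they lie in a hyperplane. In the coordinates $u$, they thus lie in a $d$-dimensional ball of radius $O(\mu)$. Choose an orthonormal basis of the hyperplane with $d-1$ vectors in $\ker\ell_N$. Cover the ball by boxes with side $c\sqrt\delta$ in these directions and side $c\delta/\mu=O(c\sqrt\delta)$ in the last one. For fixed $c>0$, this takes $O((\mu/\sqrt\delta)^{d+1})$ boxes.

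The difference $w$ of two points in one box has $|u|=O(c\sqrt\delta)$, $|\tau|=O(c)$ and $|\ell_N(w)|=O(c\delta)$. If $c$ is small, \eqref{eq:exclude} and~\eqref{eq:rescaled} show that $w$ cannot be a nonzero lattice point. So each box has at most one lattice point, and $N\mu^d=O(\mu^{d+1}\delta^{-(d+1)/2})$. That is, $N\delta^{(d+1)/2}=O(\mu)$.
\end{proof}

\subsection{A double root is the best resonance}\label{sec:single}
We start with the largest drift that two roots can produce.

\begin{lemma}\label{lem:two}
Let $g$ be an exponential polynomial of order $2$ whose exponents have nonnegative real parts. If $g(0)=1$ and $|g|\le1$ on $[0,1]$, then $-\Re g'(0)\le2$.
\end{lemma}

\begin{proof}
Divide $g$ by $e^{\nu\tau}$, where $\nu$ is the exponent with the smaller real part. This preserves the hypotheses and does not decrease $-\Re g'(0)$. Conjugating if necessary, we may write
\[
g=1-bE,\qquad E(\tau)=\int_0^\tau e^{(s+i\omega)u}\,du,\qquad s,\omega\ge0,\qquad b=-g'(0).
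\]
If $\tau\le1$ and $E(\tau)=|E|e^{i\chi}\ne0$, then $|b-1/E|\le1/|E|$, whence
\begin{equation}\label{eq:two}
\Re b\le(1+\cos\chi)/|E|.
\end{equation}
For $\omega=0$ we are done, since $E(1)\ge1$. Let $\omega>0$. Then $\Im E$ is positive for small $\tau>0$, and has a first positive zero $\tau_0\le2\pi/\omega$. For $0<\tau<\tau_0$, pairing $u$ with $\tau-u$ in the integral gives $\Im(e^{-i\omega\tau/2}E)\ge0$, so $\omega\tau/2\le\chi<\pi$. Moreover,
\[
|E|^2=4e^{s\tau}\,\frac{\sinh^2(s\tau/2)+\sin^2(\omega\tau/2)}{s^2+\omega^2}\ge\frac{4\sin^2(\omega\tau/2)}{\omega^2}.
\]
The right-hand side of~\eqref{eq:two} is therefore at most $\frac\omega2\cot\frac{\omega\tau}4\le2/\tau$. If $\tau_0>1$, take $\tau=1$. If $\tau_0\le1$, the right-hand side tends to $0$ as $\tau\uparrow\tau_0$. Indeed, either $s=0$ and $\omega\tau_0=2\pi$, or $s>0$, $E(\tau_0)\ne0$ and $\chi\to\pi$.
\end{proof}

In the rest of this subsection, assume that $R=\Z\be_1\oplus\Z a$, where $a\ne0$ and $\sum_ja_j=0$. The group $H_a=\{\phi\in\cT^n:a\cdot\phi=0\}$ is the direct sum of $H$ and the diagonal circle. Formula~\eqref{eq:profile} extends $Y$ to $H_a$, and
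\begin{equation}\label{eq:Ha}
Y(0,0)=1,\qquad|Y|\le1\ \text{ on }H_a\times[0,1].
\end{equation}
As $N$ plays no role here, we reuse the letters $c_j,\nu_j$ for the parameters of $Y$. Write $Y(\phi,0)=\sum_jc_je^{i\phi_j}$, splitting $g_J(0)$ equally if $|J|=2$. Put $p_j=\Re c_j$, so that $\sum_jp_j=1$. Since $\Re Y(\cdot,0)$ is maximal at the origin, there is a real $\rho$ such that
\begin{equation}\label{eq:lagrange}
c_j=p_j+i\rho a_j,\qquad\text{and}\qquad\sum_jp_jv_j^2\ge0\ \text{ whenever }a\cdot v=0.
\end{equation}
Expanding $|Y|$ gives $2q(v)=\sum_jp_jv_j^2-(\sum_jp_jv_j)^2$. We claim that
\begin{equation}\label{eq:volume}
\vol(H)^2\det q=(2\pi^2)^{n-2}D,\qquad D:=\sum_ja_j^2\prod_{l\ne j}p_l.
\end{equation}
Both sides are polynomials on the hyperplane $\sum_jp_j=1$, so we may assume that all $p_j>0$. In the metric $\sum_jp_jv_j^2$, the torus $\cT^n$ has volume $(2\pi)^n\prod_j\sqrt{p_j}$, and the gradient of $a\cdot\phi$ has length $(\sum_ja_j^2/p_j)^{1/2}$. By the coarea formula, $H_a$ has volume $(2\pi)^{n-1}\sqrt D$. The diagonal circle has length $2\pi$, and the quotient of $H_a$ by it is $H$ with the metric $2q$. This proves~\eqref{eq:volume}. In particular, $D\ge0$.

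\begin{proposition}\label{prop:resonance}
Every function of the form~\eqref{eq:profile} that satisfies~\eqref{eq:Ha} has $(n+1)^{n+1}\beta^2D\le108$.
\end{proposition}

\begin{proof}
We may assume $\beta>0$.

\emph{Step 1: reduction to full support.} Let $S$ be the support of $a$, let $m=|S|$, and let $Y_S$ be the part of~\eqref{eq:profile} indexed by $S$. The phases outside $S$ are unconstrained, so $|Y_S|+\sum_{j\notin S}|g_j|\le1$. At the origin this forces $c_j=p_j\ge0$ for $j\notin S$, and $\sigma:=Y_S(0,0)\ge0$. For $j\notin S$ we have $g_j=p_je^{\nu_j\tau}$, so $|g_j|\ge p_j$ and $\Re g_j'(0)\ge0$. Hence $|Y_S|\le\sigma$ and $\beta\le-\partial_\tau\Re Y_S(0,0)$; in particular $\sigma>0$.

Thus $Y_S/\sigma$ satisfies the hypotheses with $m$ in place of $n$. If $\beta',D'$ are its parameters, then
\[
\beta^2D\le\beta'^2D'\,\sigma^{m+1}\prod_{j\notin S}p_j\le\beta'^2D'\,\frac{(m+1)^{m+1}}{(n+1)^{n+1}}
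\]
by the AM--GM inequality. So we may assume that all $a_j\ne0$.

The number $L=\|a\|_1$ is even and at least $n$. If $L=2$, then $n=2$ and $D=1$, and Lemma~\ref{lem:two} gives $27\beta^2\le108$. From now on, let $L\ge4$.

\emph{Step 2: the constraint on the phases.} All classes are now singletons, so $Y=\sum_jc_je^{i\phi_j+\nu_j\tau}$. Changing the sign of $a$ if needed, assume $\rho\ge0$. By~\eqref{eq:lagrange}, we can choose arguments $\psi_j\in[-\pi,\pi]$ of $c_j$ with $a_j\psi_j\ge0$, taking $\psi_j=0$ if $c_j=0$. Put
\[
s_j=\Re\nu_j\ge0,\qquad\omega=\sum_ja_j\Im\nu_j,\qquad\omega_0=\sum_j|a_j\psi_j|.
\]
Then $\beta=\rho\omega-\sum_jp_js_j$. For $\tau\in[0,1]$, condition~\eqref{eq:Ha} implies
\begin{equation}\label{eq:phases}
\sum_j|c_j|e^{s_j\tau}\cos\chi_j\le1\qquad\text{whenever }\ a\cdot\chi\equiv\omega_0+\omega\tau\pmod{2\pi},
\end{equation}
with equality at $\tau=0$, $\chi=\psi$. It follows that $\omega_0\le\pi$, since otherwise $\chi=(1-2\pi/\omega_0)\psi$ violates~\eqref{eq:phases} at $\tau=0$. We shall also use
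\begin{equation}\label{eq:e}
(n+1)^{n+1}\le e^2n^2(n-1)^{n-1},
\end{equation}
which follows from $\int_{n-1}^{n+1}(1+\log u)\,du\le2+2\log n$.

\emph{Step 3: all $p_j\ge0$.} Here $0<\beta\le\rho\omega$, so $\rho,\omega>0$ and $0<|\psi_j|\le\pi/2$. For $|r|<1$, the choice $\chi=r\psi$ makes the sum in~\eqref{eq:phases} exceed $1$ at every $\tau$. Hence $\omega_0+\omega\tau$ never enters $(2\pi-\omega_0,2\pi+\omega_0)$, and $\omega\le2(\pi-\omega_0)$. By the convexity of the cotangent,
\begin{equation}\label{eq:jensen}
1=\sum_jp_j=\rho\sum_j|a_j|\cot|\psi_j|\ge\rho L\cot(\omega_0/L).
\end{equation}
As $\tan u\le4u/\pi$ on $[0,\pi/4]$, we get $\beta\le8\omega_0(\pi-\omega_0)/(\pi L^2)\le2\pi/L^2$.

By AM--GM, $D\le|a|^2(n-1)^{-(n-1)}$. Also $|a|^2\le(L-n+1)^2+n-1$, since all $|a_j|\ge1$. Using~\eqref{eq:e} and $n\le L$, we obtain
\[
(n+1)^{n+1}\beta^2D\le\frac{4\pi^2e^2n^2|a|^2}{L^4}\le4\pi^2e^2\bigg(\frac{(L+1)^4}{16L^4}+\frac{L-1}{L^2}\bigg).
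\]
The right-hand side decreases for $L\ge4$ and is less than $100$ at $L=4$.

\emph{Step 4: some $p_j<0$.} In this case damping can add to the drift. Relabel so that $p_1<0$. Testing~\eqref{eq:lagrange} on vectors supported on $\{1,j\}$ gives $p_j>0$ for $j>1$. Moreover, $|a_1|=1$. Otherwise we could, within $H_a$, multiply $c_1$ alone by a root of unity that makes its real part nonnegative, contradicting~\eqref{eq:Ha}. Put
\[
L_1=L-1\ge3,\qquad\sigma_1=\sum_{j>1}p_j=1+|p_1|,\qquad\omega_1=\omega_0-|\psi_1|\le\pi/2.
\]
We bound the two terms of $\beta\le\rho\omega+|p_1|s_1$.

For the first term we may assume $\rho,\omega>0$. The choice $\chi=0$ makes the sum in~\eqref{eq:phases} exceed $1$ at every $\tau$, so $\omega\le2\pi-\omega_0\le3\pi/2-\omega_1$. As in~\eqref{eq:jensen}, $\sigma_1\ge\rho L_1\cot(\omega_1/L_1)$. Since $\tan u\le2\sqrt3\,u/\pi$ on $[0,\pi/6]$,
\[
\rho\omega\le\frac{2\sqrt3\,\sigma_1}{\pi L_1^2}\,\omega_1\Big(\frac{3\pi}2-\omega_1\Big)\le\frac{\sqrt3\,\pi\sigma_1}{L_1^2}.
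\]
For the second term, choose $u\in[-\pi,\pi]$ congruent to $\omega_0+\omega$ modulo $2\pi$. Apply~\eqref{eq:phases} with $\tau=1$, $\chi_1=0$ and $\chi_j=u\sign(a_j)/L_1$ for $j>1$. This gives $|p_1|e^{s_1}+\sigma_1\cos(\pi/L_1)\le1\le\sigma_1$, whence
\[
|p_1|s_1\le|p_1|e^{s_1-1}\le\frac{\pi^2\sigma_1}{2eL_1^2}.
\]
Together, these bounds give $\beta\le7.3\,\sigma_1/L_1^2$.

Finally, $D=\big(1-|p_1|\sum_{j>1}a_j^2/p_j\big)\prod_{j>1}p_j$. By the Cauchy--Schwarz and Bernoulli inequalities, the first factor is at most
\[
1-L_1^2|p_1|/\sigma_1\le(1-|p_1|/\sigma_1)^{L_1^2}=\sigma_1^{-L_1^2}\le\sigma_1^{-(n+1)},
\]
where we used $L_1^2\ge L_1+2\ge n+1$. By AM--GM, $D\le\sigma_1^{-2}(n-1)^{-(n-1)}$. With~\eqref{eq:e}, we conclude that
\[
(n+1)^{n+1}\beta^2D\le(7.3\,en/L_1^2)^2\le(7.3\cdot4e/9)^2<80.\qedhere
\]
\end{proof}

\subsection{Completing the proof}
Multiplying $y_k$ by $e^{-ik\theta_1}$ at the outset, we may assume $\theta_1=0$. Then $\be_1\in R$ and $d\le n-1$.

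If $d=n-1$, then $H=\{0\}\times\cT^{n-1}$. Lemma~\ref{lem:aligned} applies and gives $N\delta^{n/2}\to0$.

If $d\le n-3$, then Lemma~\ref{lem:returns} gives $N\delta^{(n-1)/2}=O(1)$, and again $N\delta^{n/2}\to0$.

If $d=n-2$, then $R$ has rank two, so it has the form assumed in Section~\ref{sec:single}. Lemma~\ref{lem:returns}, identity~\eqref{eq:volume} and Proposition~\ref{prop:resonance} give
\[
\limsup N\delta^{n/2}\le\frac{(\pi\sqrt2)^{n-2}\beta\sqrt D}{\Delta_{n-1}}\le\frac{6\sqrt3\,(\pi\sqrt2)^{n-2}}{(n+1)^{(n+1)/2}\Delta_{n-1}}=\kappa_n^{n/2}.
\]
Since $\veps_n(N)/(1+\veps_n(N))$ is the supremum of the possible $\delta$, the theorem follows.\qed

\section{Longer horizons and real equations}\label{sec:real}

\begin{proof}[Proof of Theorem~\ref{th:order}]
Put $m=\lfloor n/2\rfloor+1$.

\emph{Lower bounds.} Let $t=N-1+h$ and $x_s=y(t-s)$, with $y$ from Proposition~\ref{prop:crude}. This gives $\veps_n(N,h)\ge\frac1{7n}(h/N)^{2/n}$. For real equations, take the same sequence with $m$ in place of $n$. Its real part solves a real equation of order $2m-2\le n$ with roots on the unit circle. Hence $\veps_n^\R(N,h)\ge\frac1{7m}(h/N)^{2/m}$.

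\emph{Reduction to $h=1$.} Let $N'=\lfloor N/h\rfloor\ge n$. The sequence $x'_s=x_{t-(N'-s)h}$ solves the equation whose roots are the $h$th powers of those of $f$. Its first $N'$ terms lie in the window, and $x'_{N'}=x_t$. So $\veps_n(N,h)\le\veps_n(N')\le2^n$, and likewise for real equations. The complex upper bound now follows from Theorem~\ref{th:main}.

\emph{Real equations with $h=1$.} It remains to show that any sequence of real peaks with $N\to\infty$ has a subsequence with $N\delta^{m/2}=O(1)$. We may assume that the pattern of real roots and conjugate pairs does not depend on $N$. If there is exactly one real root, we make it positive by multiplying $y_k$ by $(-1)^k$ if needed. Now apply Sections~\ref{sec:profile} and~\ref{sec:returns}. The group $R$ contains $\be_j+\be_{j'}$ for each conjugate pair $j,j'$, and $2\be_j$ for each real root. Thus $d\le m-1$.

If $d\le m-2$, Lemma~\ref{lem:returns} gives the claim. If $d=m-1$, there is at most one real root. Then $H$ is the whole connected torus defined by $\phi_{j'}=-\phi_j$ for the pairs and $\phi_j=0$ for the real root, if any. This torus contains $\theta$. Since $c_{j'}=\overline{c_j}$, some point of $H$ makes all the terms $c_je^{i\phi_j}$ real and of one sign. Lemma~\ref{lem:aligned} gives $N\delta^{m/2}\to0$.
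\end{proof}

By Proposition~\ref{prop:identical}, coinciding roots are thus suboptimal for real equations too, when $n\ge4$ and $N$ is large. We have not determined the sharp constants for real equations or for $h>1$.

\section{Application to exponential sums}\label{sec:sums}

Tur\'an's lemma~\cite{Turan} bounds an exponential sum outside an interval by its maximum on the interval. Our results give the rate at which the best constant approaches $1$ near the endpoint.

\begin{corollary}
For $n\ge2$ and $0<\eta\le1/n$, let $C_n(\eta)$ be the supremum of $|g(1+\eta)|$ over all sums $g(s)=\sum_{j\in[n]}c_je^{\mu_js}$ with $\Re\mu_j\le0$ and $|g|\le1$ on $[0,1]$. Then
\[
C_n(\eta)-1\asymp\eta^{2/n},
\]
with constants depending only on $n$. The same holds if the $\mu_j$ are required to be purely imaginary.
\end{corollary}

\begin{proof}
Sampling $g$ with step $\eta$ gives $C_n(\eta)\le1+\veps_n(\lfloor1/\eta\rfloor)$, and Theorem~\ref{th:order} yields the upper bound. For the lower bound, take $g(s)=y(1+\eta-s)$, with $y$ from Proposition~\ref{prop:crude} for $N=1$ and $h=\eta$. Its linear part is a locally uniform limit of sums of two exponentials with imaginary exponents.
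\end{proof}

A polynomial of degree $n-1$ bounded by $1$ on $[0,1]$ has modulus at most $T_{n-1}(1+2\eta)=1+O(\eta)$ at $1+\eta$, where $T_{n-1}$ is the Chebyshev polynomial. The corollary shows that for every $n\ge3$ and all sufficiently small $\eta$, this inequality fails for sums of $n$ exponentials, even with real frequencies.

\end{document}
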